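# Optimal error bars for the diamond distance of a quantum gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerance thresholds are stated in terms of the diamond distance $D$ between a gate and its ideal unitary. Without a noise model, rigorous error bars for $D$ have so far come from process tomography, which takes of order $d^6/\varepsilon^2$ single-use experiments in dimension $d$. We show that a good gate is much cheaper to assess. An adaptive prepare-and-measure protocol determines $D$ to any fixed relative accuracy with $\tilde O(d/D^2+d^2/D)$ uses, for an arbitrary unknown channel. When $D\le 1/d$ this is nearly linear in the dimension, and it matches, up to logarithms, the cost of merely detecting that the gate is imperfect. Both terms are optimal up to logarithmic factors in the cost and the accuracy. We also determine what experiments with predetermined settings can achieve: on gates with $D\le p$, small error $\varepsilon$ takes $\Theta((d^2+d^3p)/\varepsilon^2)$ uses. Adaptivity therefore saves a factor of $d$ for this figure of merit, although it saves only a constant factor for tomography itself.

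## I. Introduction

An experimenter who characterizes a gate usually wants one number and an error bar. For fault tolerance the number is the diamond distance to the ideal unitary, which average fidelities constrain only weakly [3]. Thinh, Faist, Helsen, Elkouss and Wehner [1], building on Christandl and Renner [2], constructed rigorous confidence intervals for it from tomographic data. Their intervals are wide: in their one-qubit example, $45000$ uses certify $0.34$ against a reported true value of $0.05$. They asked for more efficient constructions and suggested that adaptive measurements could help. This raises two questions. How narrow can a reliable error bar for a good gate be, and how much does adaptivity gain?

The closest results concern either a harder task or an easier one. Learning the whole channel in diamond norm takes $\Theta(d^6/\varepsilon^2)$ uses when each use is measured separately, with or without adaptivity [4, 5]. It takes $\Theta(d^4/\varepsilon^2)$ uses with quantum memory [6]. Deciding whether a gate is exactly ideal or $\varepsilon$-far takes $\Theta(d/\varepsilon^2)$ separately measured uses [7, 8], but such a test does not measure the error of an imperfect gate.

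The distance itself can be estimated cheaply if the noise is promised to be unitary [9, 10] or depolarizing [11]. Lu et al. [12] studied numerically a direct search for the minimum gate fidelity. For general noise, we know of no published guarantee for estimating the diamond distance that improves on tomography.

**Summary of main results.**

(i) An *adaptive method* measures the diamond distance $D$ of an arbitrary gate to fixed relative accuracy with $\tilde O(d/D^2+d^2/D)$ uses. It needs no ancilla and no prior bound on $D$.

(ii) A *fixed-settings method* reaches error $\varepsilon$ with $O((d^2+d^3p)/\varepsilon^2)$ uses on gates with $D\le p$.

(iii) Lower bounds show that all four terms are necessary in the ranges specified below, even with arbitrary ancillas.

Section II describes the setting, Section III states the theorems, and Section IV applies them to a threshold test. Section V lists what remains open. The proofs are in the Appendices.

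## II. Setup and workflow

A device applies the same unknown channel $\Lambda$ on $\mathbb C^d$, $d\ge2$, at every use. Preparations and measurements are trusted, as in [1]. The target unitary can be absorbed into the measurement, so we take it to be the identity and write
$$D=D(\Lambda)=\tfrac12\|\Lambda-\mathrm{id}\|_\diamond .$$

An *experiment* prepares a state of the system and an optional ancilla, applies $\Lambda$ once, and measures. Only classical data pass between experiments. A protocol is *adaptive* if its settings may depend on earlier outcomes. It has *fixed settings* if they are all chosen beforehand, possibly at random.

The adaptive method never reconstructs $\Lambda$. It maintains a $d\times d$ matrix $X$ that encodes a candidate test for distinguishing $\Lambda$ from the identity. The bias of this test is a quadratic function $f(X)$ whose maximum is $D$. The workflow is as follows.

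1. Start from $X=I/d$.
2. Use the device to multiply vectors by the gradient of $f$ at $X$ and by its adjoint.
3. Find the direction of steepest ascent from these products, move $X$ that way, and return to step 2.
4. After a set number of steps, measure $f(X)$ and report it.

## III. Main results

### A. The cost of an error bar

Let $0<\varepsilon\le p\le1$. We write $N_{\rm ad}(d,p,\varepsilon)$ for the least number of uses with which an adaptive protocol estimates $D$ within $\pm\varepsilon$, with probability at least $2/3$, for every channel with $D\le p$. The corresponding number for fixed settings is $N_{\rm fix}(d,p,\varepsilon)$. The case $p=1$ involves no promise.

The median of $O(\log(1/\delta))$ repetitions gives a confidence interval of level $1-\delta$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### B. Our estimators

**Theorem 1 (adaptive experiments).** For all $0<\varepsilon\le p\le1$,
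$$N_{\rm ad}\le C\,\frac{d+d^2p}{\varepsilon^2}\Big(\frac p\varepsilon\log\frac{dp}{\varepsilon}\Big)^3
\qquad\text{and}\qquad N_{\rm ad}\le C\,\frac{d^2}{\varepsilon^2}.$$
Both bounds are attained without an ancilla. If $\varepsilon\le cp/\sqrt{\log d}$, then
$$N_{\rm ad}\ge c\,\frac{d+d^2p}{\varepsilon^2}.$$
The lower bound $cd/\varepsilon^2$ holds for all $\varepsilon\le cp$.

The protocol does not need to be given $p$.

**Corollary 1.** Let $0<\eta,\delta\le1/2$. There is an adaptive prepare-and-measure protocol with the following property for every channel with $D>0$. With probability at least $1-\delta$, it outputs $\hat D$ with $|\hat D-D|\le\eta D$ after at most
$$C\Big(\frac d{D^2}+\frac{d^2}{D}\Big)\,\eta^{-5}\log^3\frac d\eta\;\log\frac{\log(4/D)}\delta$$
uses.

**Theorem 2 (fixed settings).** For all $0<\varepsilon\le p\le1$,
$$N_{\rm fix}\le C\,\frac{d^2+d^3p}{\varepsilon^2}.$$
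If $\varepsilon\le cp/d$, this is optimal up to a constant factor. The lower bound $cd^2/\varepsilon^2$ holds for all $\varepsilon\le c\min\{p,1/\log d\}$.

Two observations give the upper bounds. First, although $f$ is not concave, its gradient always points toward the global maximum on a suitable domain.

Second, the two kinds of product in step 2 have different costs. Multiplying a vector by the gradient amounts to sending states through the gate, which gives the term $d$. The adjoint would seem to require running the gate backward. However, the Hermitian part of the gradient can be read from outcomes that an ideal gate never produces. These have probability at most $D$, and hence small shot noise, which gives the term $d^2p$.

### C. Relation between the two methods

The theorems give the following rates.

| Regime | Adaptive | Fixed settings |
|---|---|---|
| No promise, $\varepsilon\le c/d$ | $\Theta(d^2/\varepsilon^2)$ | $\Theta(d^3/\varepsilon^2)$ |
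| $p\le1/d$, with $\varepsilon/p$ a small constant | $\tilde\Theta(d/p^2)$ | $\Theta(d^2/p^2)$ |

For the lower bounds we hide a rank-one signal in a Gaussian matrix $G$ that enters the channel. We then simulate arbitrary experiments from noisy linear observations of $G$. For one family of channels these observations are products $Gv$, never $G^\dagger v$, and we prove that adaptivity does not help to detect the signal from them.

## IV. Application: Certifying a threshold

Suppose a quantum memory should be accepted if $D\le p$ and rejected if $D\ge1.01p$, with no assumption on its noise.

Run the halving procedure of Appendix B.3 until its current upper bound on $D$ is below $4p$. If the procedure stops earlier, it has certified $D>p$, and we reject. Otherwise, estimate $D$ within $p/300$ and compare the result with $1.005p$.

This takes $\tilde O(d/p^2+d^2/p)$ uses, whereas the general tomography guarantee calls for order $d^6/p^2$. For $p\le1/d$, accepting realistic imperfect devices thus costs only logarithmically more than the test of [7], which is guaranteed to accept only a perfect one.

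## V. Conclusions

The cost of a reliable error bar for the diamond distance depends on the quality of the gate. For good gates it is nearly linear in the dimension, and adaptivity is necessary to achieve this.

Some gaps remain. We have not determined the best dependence on $p/\varepsilon$ in the first bound of Theorem 1. Our lower bound for its term $d^2p$ requires relative accuracy $c/\sqrt{\log d}$ rather than a constant. The term $d^3p$ in Theorem 2 is proved necessary only for $\varepsilon\le cp/d$. The constants are large and unoptimized, and the lower bounds do not cover protocols that keep coherence between uses.

## Appendix A: Notation and preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### 1. A quadratic formula for the diamond distance

If $\Lambda$ has Kraus operators $K_j$, define the Hermitian forms
$$q(X,Y)=\sum_j\overline{\operatorname{tr}K_jX}\,\operatorname{tr}K_jY,\qquad f(X,Y)=\overline{\operatorname{tr}X}\operatorname{tr}Y-q(X,Y).$$
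Abbreviate $q(X)=q(X,X)$ and $f(X)=f(X,X)$. Define the matrix $\Gamma(X)$ by $f(X,Y)=\operatorname{tr}(\Gamma(X)Y)$. Then
$$\Gamma(\psi\phi^\dagger)\,v=(\mathrm{id}-\Lambda)(v\psi^\dagger)\,\phi,\qquad \|\Gamma(X)\|\le2D\|X\|_1. \tag{1}$$
We also use $\tilde f(X)=f(X)-(\operatorname{Im}\operatorname{tr}X)^2$. At matrices with real trace, $f$ and $\tilde f$ have the same value and the same derivative.

**Lemma 1.** (a) We have $D=\max_{\|X\|_1\le1}f(X)$, and some maximizer $X_*$ has $\operatorname{tr}X_*\ge1/\sqrt2$.

(b) If $\|X\|_1\le1$ and $\operatorname{Re}\operatorname{tr}X\ge3/5$, then
$$\nabla\tilde f(X)[X_*-X]\ge\tfrac13\big(D-\tilde f(X)\big).$$

Property (b) is the concave version of the weak quasi-convexity of [15].

*Proof.* (a) For a unit vector $\psi$ of the system and a reference $R$, let $\tau=(\Lambda\otimes\mathrm{id})(\psi\psi^\dagger)$ and $H=\psi\psi^\dagger-\tau$. The matrix $H$ is traceless and has at most one positive eigenvalue. Hence
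$$\tfrac12\|H\|_1=\max_{\|\phi\|=1}\phi^\dagger H\phi=\max_{\|\phi\|=1} f(\operatorname{tr}_R\psi\phi^\dagger).$$
The matrices $\operatorname{tr}_R\psi\phi^\dagger$ have trace norm at most one, and they include all matrices of trace norm one. Maximizing over $\psi$ gives the formula.

If $D=0$, take $X_*=I/d$. Otherwise take an optimal pair and write $\psi=a\phi+b\chi$, where $\chi\perp\phi$ is a unit vector and $a,b\ge0$. We have $H\phi=D\phi$ and $H\ge-D$. Positivity of $\tau$ on the span of $\phi,\chi$ gives
$$a^2b^2\le(a^2-D)(b^2+D).$$
Thus $a^2-b^2\ge D$, and $\operatorname{tr}X_*=a\ge1/\sqrt2$.

(b) The real quadratic form $\tilde f(X)=(\operatorname{Re}\operatorname{tr}X)^2-q(X)$ is nonpositive when $\operatorname{Re}\operatorname{tr}X=0$. Put $r=\operatorname{Re}\operatorname{tr}X/\operatorname{tr}X_*\ge3/5$. Expanding $\tilde f(X-rX_*)\le0$ gives
$$\nabla\tilde f(X)[X_*-X]\ge rD-(2-1/r)\tilde f(X)\ge(2-1/r)\big(D-\tilde f(X)\big),$$
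since $r\ge2-1/r$. Finally, $2-1/r\ge1/3$ and $\tilde f(X)\le D$. ∎

### 2. The uniform measurement

Measure a state $\tau$ on $\mathbb C^m$ in a Haar-random basis, and let $e$ be the observed vector. Then $\hat\tau=(m+1)ee^\dagger-I$ is an unbiased estimate of $\tau$ [17]. Moreover,
$$\mathbb E|u^\dagger\hat\tau w|^4\le C\quad\text{for all unit vectors }u,w. \tag{2}$$
Indeed, $e$ has density $m\,e^\dagger\tau e$ with respect to Haar measure, and this density has second moment at most $2$. Under Haar measure, every moment of $\sqrt m\,u^\dagger e$ is bounded uniformly in $m$. The Cauchy–Schwarz inequality gives (2).

## Appendix B: The adaptive method

### 1. Products with the gradient

**Lemma 2.** Let $\|X\|_1\le1$ and let $v$ be a unit vector. One experiment without ancilla gives an unbiased estimate $g$ of $\Gamma(X)v$ with $\mathbb E|u^\dagger g|^4\le C$ for all unit $u$.

*Proof.* By sampling a term of the singular value decomposition, we may assume $X=\psi\phi^\dagger$. Draw $\omega$ uniformly from $\{\pm1,\pm i\}$ and put $x=v+\omega\psi$, so that $\mathbb E[\omega xx^\dagger]=v\psi^\dagger$. Prepare $x/\|x\|$ (any state if $x=0$) and apply the uniform measurement to the output. By (1) and (2),
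$$g=(\psi^\dagger\phi)v-\omega\|x\|^2\hat\tau\phi$$
has the required properties. ∎

**Lemma 3.** Let $\|X\|_1\le1$ with $\operatorname{tr}X$ real, and let $e,w$ be orthonormal. One experiment without ancilla gives an unbiased estimate of $e^\dagger(\Gamma(X)+\Gamma(X)^\dagger)w$ with second moment at most $CD$.

*Proof.* Replacing $e$ by $ie$ turns the imaginary part into a real part, so it suffices to treat the real part. Let $P_\pm$ project onto $(w\pm e)/\sqrt2$, and put $Z=P_+-P_-$ and $\bar P=(P_++P_-)/2$. Since $\operatorname{tr}X$ is real, the real part equals
$$\operatorname{Re}f(X,Z)=\frac{\operatorname{tr}X}2\big(f(P_+)-f(P_-)\big)-\operatorname{Re}q\big(X-(\operatorname{tr}X)\bar P,\,Z\big). \tag{3}$$
Here $f(P_\pm)\le D$ is the probability that the input $P_\pm$ fails the test $P_\pm$ at the output.

In the last term of (3), sample a singular term $\psi\phi^\dagger$ of $X$. Both arguments of $q$ are then traceless matrices of bounded norm on a subspace of dimension $m=\min\{d,4\}$.

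We claim that a Hermitian form $Q$ on the traceless $m\times m$ matrices is determined by its values $Q(N,N)$ at traceless matrices $N$ of rank one. These matrices, together with zero, are the image of the polynomial map $N(z)=x(Sx)^{\mathsf T}$, where $z=(x,S)$ and $S$ is antisymmetric. If the polynomial $Q(N(z),N(z))$ in $\bar z,z$ vanishes identically, then $Q(N(z),N(z'))=0$ for all $z,z'$. The $N(z)$ span the traceless matrices, so $Q=0$. This proves the claim.

By linear algebra in dimension $m\le4$, the sampled term is therefore a combination, with bounded coefficients, of boundedly many numbers
$$q(xy^\dagger)=y^\dagger\Lambda(xx^\dagger)y\le f(xx^\dagger)\le D,\qquad x,y\text{ orthonormal}.$$
Thus (3) is an average of bounded combinations of probabilities that are each at most $D$. Choose one of the corresponding tests at random and rescale its indicator. ∎

Together, the two lemmas estimate both $\Gamma(X)w$ and $\Gamma(X)^\dagger w$. Let $n\ge d$, and complete $w$ to an orthonormal basis. Average $n$ runs of Lemma 2, and average $\lceil n/d\rceil$ independent runs of Lemma 3 for each basis vector $e\perp w$. Subtraction gives $e^\dagger\Gamma(X)^\dagger w$, and conjugation gives $w^\dagger\Gamma(X)^\dagger w$.

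This takes $O(n)$ uses. Each of the two error vectors $\xi$ satisfies
$$\mathbb E\xi=0,\qquad \mathbb E|u^\dagger\xi|^2\le C(1+dD)/n\quad\text{for all unit }u. \tag{4}$$

### 2. Finding a direction of ascent

We use a variant of the noisy power method [14].

**Lemma 4.** Let $0\le A\le I$ act on $\mathbb C^m$, $m\ge2$, with $\lambda=\|A\|\ge1/2$. Let $\eta\le1/2$ and $T=\lceil\eta^{-1}\ln(m/\eta)\rceil$. Start from a Haar-random unit vector $x_0$ and set
$$z_t=Ax_t+\xi_t,\qquad x_{t+1}=z_t/\|z_t\|\qquad(0\le t<T),$$
with $x_{t+1}$ arbitrary if $z_t=0$. Suppose that, given the past, $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_t^\dagger\le\eta^2I/(Tm)$. Then the iterate $x=x_t$ with the largest $\|z_t\|$ satisfies $\mathbb E\,x^\dagger Ax\ge\lambda-12\eta$.

*Proof.* Let $u$ be a unit top eigenvector and put $c_t=\prod_{s<t}(\|z_s\|/\lambda)$. Then
$$c_{t+1}u^\dagger x_{t+1}=c_tu^\dagger x_t+c_tu^\dagger\xi_t/\lambda.$$
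Let $E$ be the event that $\|z_t\|\le(1-\eta)\lambda$ for all $t<T$. On $E$,
$$|u^\dagger x_0|\le(1-\eta)^T+|S|,\qquad S=\sum_{t<T}\min\{c_t,(1-\eta)^t\}\,u^\dagger\xi_t/\lambda .$$
The summands are martingale differences, so $\mathbb E|S|^2\le4\eta/(Tm)\le4\eta^2/m$. Also $(1-\eta)^T\le\sqrt{\eta/m}$.

Hence $E$ implies $|S|^2>\eta/m$ or $|u^\dagger x_0|^2\le4\eta/m$. Each of these events has probability at most $4\eta$, so $\Pr(E)\le8\eta$.

Outside $E$ we have $\|Ax\|\ge\lambda-\eta-\max_t\|\xi_t\|$. Since $\mathbb E\max_t\|\xi_t\|\le\eta$ and $x^\dagger Ax\ge\|Ax\|^2/\lambda\ge2\|Ax\|-\lambda$, the claim follows. ∎

### 3. The first upper bound of Theorem 1, and Corollary 1

Assume $D\le p$ and put $\eta=c\varepsilon/p$. On the trace-norm ball, define
$$F(X)=f(X)-1500\,p\,s(X)^2,\qquad s(X)=(2/3-\operatorname{Re}\operatorname{tr}X)_+ .$$
We claim that whenever $\operatorname{tr}X\ge0$,
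$$\nabla F(X)[X_*-X]\ge\tfrac13(D-F(X)). \tag{5}$$
Since $\operatorname{tr}X_*>2/3$, the penalty contributes at least $3000ps^2$ to the left side. It contributes $500ps^2$ to the right side. If $\operatorname{tr}X\ge3/5$, Lemma 1(b) now gives (5). Otherwise $s\ge1/15$, so the surplus $2500ps^2$ exceeds $9p$. This suffices, because (1) gives $|\nabla f(X)[X_*-X]|\le8p$ and $(D-f(X))/3\le p$.

We have $\nabla F(X)[Y]=\operatorname{Re}\operatorname{tr}(\Xi Y)$, where $\Xi=2\Gamma(X)+3000\,p\,s(X)I$ and $\|\Xi\|\le2100p$. Apply Lemma 4 on $\mathbb C^{2d}$ to
$$A=\frac I2+\frac1{4200p}\begin{pmatrix}0&\Xi^\dagger\\ \Xi&0\end{pmatrix}.$$
By (4), each product costs $Cd(1+dp)T/(p\eta)^2$ uses. From the output $x=(x',x'')$, form $Y=2x'x''^\dagger$. Then $\|Y\|_1\le1$ and
$$\mathbb E\,\nabla F(X)[Y]\ge\|\Xi\|-C\eta p\ge\nabla F(X)[X_*]-C\eta p .$$

Starting from $X_0=I/d$, take the Frank–Wolfe step [13] from $X_j$ to $(1-\eta)X_j+\eta Y$. Multiply the result by the phase that makes its trace nonnegative, which cannot decrease $F$, and call it $X_{j+1}$.

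By (1), the second-order remainder of $F$ along the step is at most $C\eta^2p$. By (5), the gap $\Delta_j=\mathbb E[D-F(X_j)]$ therefore obeys
$$\Delta_{j+1}\le(1-\eta/3)\Delta_j+C\eta^2p,\qquad\Delta_0\le p.$$
After $J=\lceil3\eta^{-1}\ln(1/\eta)\rceil$ steps we have $\Delta_J\le C\eta p$. Since $F\le f\le D$, it follows that $\mathbb E|f(X_J)-D|\le C\eta p$.

Finally, estimate $f(X_J)=\operatorname{tr}(\Gamma(X_J)X_J)$ from $C/\varepsilon^2$ runs of Lemma 2, sampling a singular term of $X_J$ in each run. Markov's inequality gives error at most $\varepsilon$ with probability at least $2/3$. The total number of uses is at most $CJT^2(d+d^2p)/\varepsilon^2$, which is the first bound of Theorem 1. ∎

*Proof of Corollary 1.* At stage $j=0,1,\dots$, put $p_j=2^{-j}$. Run the estimator with promise $p_j$, error $p_j/8$ and failure probability $\delta/(2(j+1)(j+2))$.

If the estimate is at most $3p_j/8$, then $D\le p_{j+1}$ and we continue. Otherwise $p_j/4<D\le p_j$. We then stop halving and run once more, with error $\eta p_j/4$ and failure probability $\delta/2$.

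The failure probabilities sum to at most $\delta$. The costs grow geometrically with $j$, so the last stage dominates. ∎

## Appendix C: The fixed-settings method

We first give an estimator that uses a noisy copy of the whole gradient. It relies on the matrix regularizer of [16].

**Lemma 5.** Suppose that for any given $X$ with $\|X\|_1\le1$, one round of experiments yields an unbiased estimate $\hat\Gamma$ of $\Gamma(X)$. Suppose also that for all unit $u,w$,
$$\mathbb E|u^\dagger\hat\Gamma w|^2\le\sigma^2,\qquad\mathbb E|u^\dagger\hat\Gamma w|^4\le\kappa^4,$$
where $\sigma,\kappa\ge1$. Then $n\ge d^2\kappa^4/\sigma^4$ rounds estimate $D$ with mean absolute error at most $C\sigma\sqrt{d/n}$.

*Proof.* For a density matrix $\varrho$ on $\mathbb C^d\oplus\mathbb C^d$, let $X(\varrho)$ be twice its upper right block. These matrices fill the trace-norm ball. The set
$$\mathcal K=\{\varrho:\operatorname{Re}\operatorname{tr}X(\varrho)\ge3/5\}$$
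contains a positive definite matrix and a preimage $\varrho_*$ of $X_*$. Define
$$\Phi(S)=\max_{\varrho\in\mathcal K}\big[\operatorname{tr}S\varrho+2\operatorname{tr}\sqrt\varrho\,\big].$$

Put $\alpha=1/(\sigma\sqrt n)$. In round $t$, let $\varrho_t$ be the maximizer for $S_t=\alpha\sum_{s<t}H_s$. Obtain $\hat\Gamma_t$ at $X_t=X(\varrho_t)$, and define the Hermitian matrix $H_t$ by
$$\operatorname{tr}H_t\varrho=2\operatorname{Re}\operatorname{tr}(\hat\Gamma_tX(\varrho))-2\operatorname{Im}\operatorname{tr}X_t\cdot\operatorname{Im}\operatorname{tr}X(\varrho).$$
This is an unbiased gradient of $\tilde f(X(\varrho))$ at $\varrho_t$. In every basis, its entries have second and fourth moments at most $C\sigma^2$ and $C\kappa^4$.

The matrix $R=\sqrt{\varrho_t}$ is invertible, because the square root has infinite slope at zero. Optimality gives $\operatorname{tr}[(S_t+R^{-1})(\varrho-\varrho_t)]\le0$ on $\mathcal K$. Let $E=\alpha H_t$ and $W=R^{1/2}ER^{1/2}$.

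Suppose $\|W\|\le1/2$. Then $B=R^{-1}-E$ is positive definite. The inequalities $2\operatorname{tr}\sqrt\varrho\le\operatorname{tr}B\varrho+\operatorname{tr}B^{-1}$ and $(I-W)^{-1}\le I+W+2W^2$ give
$$\Phi(S_t+E)\le\operatorname{tr}S_t\varrho_t+\operatorname{tr}R+\operatorname{tr}B^{-1}\le\Phi(S_t)+\operatorname{tr}E\varrho_t+2\|R^{1/2}ER\|_2^2 .$$
If instead $\|W\|>1/2$, the outer inequality holds with the last term replaced by $2\|E\|\le16\|E\|_2\|W\|_2^3$.

Expand these norms in an eigenbasis of $R$, and use $\operatorname{tr}R^2=1$ and $\operatorname{tr}R\le\sqrt{2d}$. The first remainder has expectation at most $C\alpha^2\sigma^2\sqrt d$. By Minkowski's inequality, $\|E\|_2$ and $\|W\|_2$ have $L^4$ norms at most $C\alpha\kappa d$ and $C\alpha\kappa\sqrt d$. By Hölder's inequality, the second remainder has expectation at most $C\alpha^4\kappa^4d^{5/2}$.

Sum over $t$, using $\Phi(0)\le2\sqrt{2d}$ and $\Phi(S)\ge\operatorname{tr}S\varrho_*$. This gives
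$$\mathbb E\sum_t\operatorname{tr}H_t(\varrho_*-\varrho_t)\le C\sqrt d\,\big(\alpha^{-1}+n\alpha\sigma^2+n\alpha^3\kappa^4d^2\big)\le C\sigma\sqrt{dn}.$$
By Lemma 1(b), the average of the nonnegative numbers $D-\tilde f(X_t)$ has expectation at most $C\sigma\sqrt{d/n}$.

Output the average of $\operatorname{Re}\operatorname{tr}(\hat\Gamma_tX_t)-(\operatorname{Im}\operatorname{tr}X_t)^2$. It differs from the average of $\tilde f(X_t)$ by a martingale average of variance at most $\sigma^2/n$. ∎

*Proof of the second upper bound of Theorem 1.* Apply Lemma 2 to a Haar-random $v$ and put $\hat\Gamma=d\,gv^\dagger$. This estimate is unbiased and has $\sigma^2=\kappa^2=Cd$. Lemma 5 gives error $\varepsilon$ with $Cd^2/\varepsilon^2$ uses. ∎

*Proof of the upper bound of Theorem 2.* Write $X^\circ=X-(\operatorname{tr}X)I/d$. Then
$$f(X,Y)=\overline{\operatorname{tr}X}\,f(I/d,Y)+\operatorname{tr}Y\;\overline{f(I/d,X^\circ)}-q(X^\circ,Y^\circ). \tag{6}$$
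Matrix entries of $\Gamma(X)$ correspond to $Y=wu^\dagger$. Each round consists of two experiments, neither of which depends on $X$.

The first estimates $\Gamma(I/d)$ as in the preceding proof. It gives the first two terms of (6), with $L^4$ norm at most $C\sqrt d$.

The second sends half of a maximally entangled state through $\Lambda$, producing the Choi state $\tau$. We have $q(X^\circ,Y^\circ)=d\,y^\dagger\tau x$, where $x$ and $y$ are the vectorizations of $X^{\circ\dagger}$ and $Y^{\circ\dagger}$. These vectors have norm at most one and are orthogonal to the maximally entangled state.

Test for that state. If the test passes, use the estimate zero. It fails with probability $f(I/d)\le p$. In that case apply the uniform measurement on the orthogonal complement and use $d\,y^\dagger\hat\tau x$. This estimate is unbiased. By (2), its second and fourth moments are at most $Cpd^2$ and $Cpd^4$.

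Lemma 5 therefore applies with $\sigma^2=C(d+d^2p)$ and $\kappa^4=C(d^2+d^4p)$. Since $\kappa^4/\sigma^4\le C/p$ and $\varepsilon\le p$, the choice $n=Cd\sigma^2/\varepsilon^2$ satisfies its hypothesis. All data can be collected before the first $X_t$ is computed. ∎

## Appendix D: A Gaussian detection problem

Fix $\theta=10^4$, and let $G$ be a $k\times k$ complex matrix.

- Under the *null hypothesis*, $G$ has independent standard complex Gaussian entries.
- Under the *alternative*, we add to such a matrix the independent signal $A=\theta ab^\dagger$. Here $a$ is a Haar-random unit vector and $b$ is a standard complex Gaussian vector.

We regard matrices as a real Euclidean space with inner product $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}A^\dagger A'$. We identify positive operators $\Omega$ on this space with their quadratic forms, and write $\operatorname{Tr}\Omega$ for the trace.

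An *observation of precision $\Omega$* is $\Omega^{1/2}G+G'$, where $G'$ is a fresh null matrix. It is *one-sided* if the form is $A\mapsto\operatorname{tr}(A^\dagger AJ)$ for some $J\ge0$. In that case $\operatorname{Tr}\Omega=2k\operatorname{tr}J$.

By sufficiency, independent observations of precisions $\Omega_1$ and $\Omega_2$ can be merged into one of precision $\Omega_1+\Omega_2$. Conversely, the latter can be split into the former. Neither operation requires knowledge of $G$.

**Proposition 1.** For every $\delta>0$ there is $\beta>0$ such that the following holds for large $k$. Suppose the observations have $\sum_t\operatorname{Tr}\Omega_t\le\beta k^2$, and either

(a) their precisions are fixed in advance, or

(b) they are all one-sided, and may be chosen adaptively.

Then their laws under the two hypotheses are within $\delta$ in total variation.

Part (a) is a noisy version of the sketching bound of Li and Woodruff [18], and follows their argument. Related lower bounds for exact matrix–vector products appear in [19, 20].

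*Proof.* Let $\Omega$ be the total precision, let $\mathcal Q=\Omega(I+\Omega)^{-1}$, and let $\hat G$ be the posterior mean under the null. The likelihood ratio for a fixed signal $A$ is
$$\ell_A=\exp\big(2\langle A,\hat G\rangle-\langle A,\mathcal QA\rangle\big).$$
The likelihood ratio of the alternative is $\ell=\mathbb E_A\ell_A$. We write $\mathbb E_0$ for expectation under the null.

(a) We have $\mathbb E_0\ell_A\ell_{A'}=\exp(2\langle\mathcal QA,A'\rangle)$. Also $\mathbb E\|\mathcal QA\|_2^2=\theta^2\operatorname{Tr}\mathcal Q^2/(2k)\le\theta^2\beta k$. Hence the set $\mathcal S$ of signals with $\|\mathcal QA\|_2^2\le\theta^2\sqrt\beta\,k$ has probability at least $1-\sqrt\beta$.

For $A\in\mathcal S$ and $N=\mathcal QA$, integration over $b'$ gives
$$\mathbb E_{A'}e^{2\langle N,A'\rangle}=\mathbb E\,e^{\theta^2\|N^\dagger a'\|^2}\le\mathbb E\,e^{\theta^2\|N\|_2^2|a'_1|^2}\le(1-\theta^4\sqrt\beta)^{-1}.$$
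The inequalities use convexity and $\mathbb E|a'_1|^{2j}\le j!/k^j$. Thus the first and second moments of $\mathbb E_A[\ell_A1_{\mathcal S}]$ both tend to one as $\beta\to0$, uniformly in $k$. It follows that $\mathbb E_0|\ell-1|\to0$.

(b) Each observation can be obtained by watching $dY=Gv\,dt+dW$, where $W$ is a standard complex Brownian motion. The unit vector $v$ runs through the eigenvectors of $J$, for durations equal to the eigenvalues. The total time is at most $\beta k$.

Let $J_t=\int_0^tvv^\dagger ds$, $Q=J_t(I+J_t)^{-1}$ and $u=(I-Q)v$. Then $\mathcal QA=AQ$, $0\le Q\le I$ and $\operatorname{tr}Q\le\beta k$. Under the null, $d\tilde W=dY-\hat Gv\,dt$ is a Brownian increment, and
$$d\hat G=d\tilde W\,u^\dagger,\qquad dQ=uu^\dagger dt.$$
Put $Z=\hat G^\dagger\hat G-kQ$ and $\zeta=1/(2\theta^2)$. Stop the process if $\lambda_{\max}(Z)$ reaches $\zeta k$.

*Step 1: stopping is unlikely under the null.* Let $w=\zeta^2/1600$ and $r=\zeta/(100w)$, and assume $\beta\le w\zeta/4$. For $x\in\mathbb C^k$, average $\ell_{gx^\dagger}$ over a complex Gaussian vector $g$ of covariance $rI$. With $y=r\,x^\dagger Qx$, this gives a martingale $M_x$ of mean one:
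$$M_x=(1+y)^{-k}\exp\frac{r\|\hat Gx\|^2}{1+y}\ge\exp\Big(\frac{r\,x^\dagger Zx}{1+y}-\frac{ky^2}2\Big).$$

Now average over a complex Gaussian $x$ of covariance $I/k$. At the stopping time write $x=\alpha z+x'$, where $z$ is a unit top eigenvector of $Z$ and $x'\perp z$. With probability at least $e^{-wk}/4$ over $x$,
$$w\le|\alpha|^2\le2w\qquad\text{and}\qquad x'^\dagger Qx'\le w\zeta/2.$$
Since $Z\ge-kQ$, these conditions imply $x^\dagger Zx\ge w\zeta k/2$. They also imply $x^\dagger Qx\le5w$, so $y\le\zeta/20$. Hence $M_x\ge e^{\zeta^2k/800}=e^{2wk}$.

The martingale $\mathbb E_xM_x$ is therefore at least $e^{wk}/4$ at the stopping time. By the maximal inequality, stopping has probability at most $4e^{-wk}$.

*Step 2: before stopping, the posterior mean of the signal is small.* Define
$$\varphi(t)=\mathbb E\,e^{2\sqrt t\operatorname{Re}a_1}=\sum_{j\ge0}\frac{t^j}{j!\,k(k+1)\cdots(k+j-1)}=\prod_{i}\Big(1+\frac{4t}{j_i^2}\Big).$$
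The product is over the positive zeros $j_i$ of the Bessel function of order $k-1$. Thus $\log\varphi$ is concave on $[0,\infty)$, with derivative in $[0,1/k]$. In particular, $h(t)=\log\varphi(t)-t/k$ is concave and nonincreasing.

Under the alternative, the posterior density of $b$ is proportional to
$$e^{-\|b\|^2-\theta^2b^\dagger Qb}\,\varphi(\theta^2\|\hat Gb\|^2)=\exp\Big(-b^\dagger(I-\theta^2Z/k)b+h(\theta^2\|\hat Gb\|^2)\Big).$$
Before stopping, this is $e^{-\|b\|^2/2}$ times an even log-concave function. The Brascamp–Lieb inequality [23] states that multiplying a Gaussian density by a log-concave function cannot increase its covariance. Hence the posterior satisfies $\mathbb E\,bb^\dagger\le2I$.

Differentiating the definition of $\varphi$ gives $\mathbb E[a\mid b]=\theta\hat Gb\,(\log\varphi)'(\theta^2\|\hat Gb\|^2)$. Before stopping we also have $\|\hat G\|^2\le2k$. The posterior mean $\bar A$ of the signal therefore satisfies
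$$\|\bar A\|^2\le(2\theta^2\|\hat G\|/k)^2\le8\theta^4/k.$$

*Step 3: conclusion.* Itô's formula gives $d\ell/\ell=2\operatorname{Re}[(\bar Au)^\dagger d\tilde W]$. The relative entropy of the stopped null law with respect to the stopped alternative law is thus
$$\mathbb E_0\int\|\bar Au\|^2dt\le8\theta^4\beta.$$
By Pinsker's inequality and Step 1, the unstopped laws are within $2\theta^2\sqrt\beta+4e^{-wk}$ in total variation. ∎

## Appendix E: Simulating experiments by Gaussian observations

Fix $L=10^5$, and call $G$ *regular* if $\|G\|\le L\sqrt k$. This holds with probability $1-o(1)$ under either hypothesis. Let $\Lambda_G$ be a family of channels indexed by regular $G$, extended arbitrarily to other $G$.

We say that an experiment has *cost* $V$, a quadratic form, at *resolution* $M$ if the following holds for every regular center $\hat G$. Each outcome $y$ can be split into terms $i$ so that, for regular $G$,
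$$\Pr(y\mid G)=\sum_{i\in y}S_i\,g_i\big(u_i(G-\hat G)\big),\qquad g_i(u)=1+2\operatorname{Re}(\bar\alpha_iu)+\sigma_i|u|^2. \tag{7}$$
Here $S_i\ge0$, $|\alpha_i|\le1$ and $\sigma_i\in[-1,1]$. The $u_i$ are real-linear maps to $\mathbb C$ that satisfy
$$|u_i(A)|^2\le\|A\|_2^2/M,\qquad\sum_iS_i|u_i(A)|^2\le V(A). \tag{8}$$
The terms may depend on $\hat G$, but $V$ may not. Taking $G=\hat G$ shows that $\sum_iS_i=1$.

**Proposition 2.** There are constants $C_1,c_1$ such that the following holds for large $k$ and $M=C_1\log k$. Suppose the experiments of a protocol have costs $V_t$ with $\sum_t\operatorname{Tr}V_t\le c_1k^2$. Suppose also that the $V_t$ are fixed in advance or are all one-sided. Then the laws of the outcomes under the two hypotheses are within $1/10$ in total variation.

We use two published results.

- *Nacu and Peres [21].* Let $\chi$ be real analytic from a closed subinterval of $(0,1)$ to $(0,1)$. From tosses of a coin of unknown bias $\pi$ in that interval, one can produce a coin of bias exactly $\chi(\pi)$. The number of tosses has an exponential tail.
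- *Tropp [22].* Suppose adapted symmetric matrices $Y_t$ satisfy $\log\mathbb E[e^{Y_t}\mid\text{past}]\le U_t$, with $U_t$ predictable. Then $\operatorname{Tr}\exp\sum_{s\le t}(Y_s-U_s)$ is a supermartingale.

The tail in the first result is uniform in $\pi$, by compactness. Indeed, a sufficiently small change in $\pi$ multiplies the probability of any event on $n$ tosses by at most $(1+\epsilon)^n$.

*Proof.* Take a small constant $\delta$, take $\beta\le1$ from Proposition 1, and put $\beta'=\beta/8$.

*Step 1: the simulator.* A *sample* of a real linear functional is its value at $G$ plus real Gaussian noise of variance $1/2$. At the start of round $t$, let $\hat G_t$ be the null posterior mean given the simulator's earlier samples. Abort if $\hat G_t$ is irregular. Otherwise use it as the center in (7).

Propose a term $i$ with probability $S_i$. Call the proposal *good* if $u=u_i(G-\hat G_t)$ satisfies $|u|\le1/8$.

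The sign of a sample of $\operatorname{Re}u$ is a coin, and $1/2+2\operatorname{Re}u$ is an analytic function of its bias. For a good proposal, Nacu–Peres therefore gives a variable in $\{\pm1/4\}$ with mean $\operatorname{Re}u$. The same applies to $\operatorname{Im}u$. In this way we obtain independent unbiased estimates $\hat u,\hat u'$ of $u$, each of modulus $1/\sqrt8$.

Accept the proposal with probability
$$\tfrac12\big[1+2\operatorname{Re}(\bar\alpha_i\hat u)+\sigma_i\operatorname{Re}(\overline{\hat u}\,\hat u')\big]\in[0,1].$$
Repeat until some $i$ is accepted, and give its outcome $y$ to the protocol. A good proposal is accepted with probability exactly $g_i(u)/2\ge1/3$.

*Step 2: the precision used.* Let $\Omega_t$ be the precision of the samples taken in round $t$ before any bad proposal, and let $N$ be their number. By (8), $\|\Omega_t\|\le N/M$. For $\lambda=cM$ it follows that
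$$e^{\lambda\Omega_t}\le I+\lambda e^{cN}\Omega_t .$$

Condition on $G$ and the past. Let $N_j$ be the number of samples used by the $j$th proposal. For small $c$, every good proposal satisfies $\mathbb E[e^{cN_j}1_{\rm reject}]\le3/4$ and $\mathbb E[(1+N_j)e^{cN_j}]\le C$. The trials are independent, so the $j$th proposal contributes at most $C(3/4)^jV_t$ to $\mathbb E[e^{cN}\Omega_t]$. Hence $\log\mathbb E e^{\lambda\Omega_t}\le C_2\lambda V_t$ for a constant $C_2$.

By Tropp's result and the maximal inequality,
$$\sum_{s\le t}\Omega_s\le\beta'I+C_2\sum_{s\le t}V_s\quad\text{for all }t, \tag{9}$$
except with probability $2k^2e^{-\lambda\beta'}$. This is $o(1)$ when $C_1$ is large.

We now supply the samples from a reserve. It starts as an observation of precision $\beta'I$. Before round $t$ we merge in an observation of precision $C_2V_t$. Each requested sample is split off from the reserve, and the simulator aborts if this is impossible. Given $G$ and the released samples, the reserve is always a fresh observation of the remaining precision. The samples therefore have the correct law.

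At the end we take one further observation, $\tilde G=G+G'/\sqrt{\beta'}$. For small $c_1$, Proposition 1 applies to all these observations together. The simulator's record, including $\tilde G$, thus has laws within $\delta$ under the two hypotheses.

*Step 3: accuracy of the simulation.* Define the convex functions
$$W_t(A)=\sum_iS_i\big(|u_i(A-\hat G_t)|-1/16\big)_+^2,\qquad W=\sum_tW_t,$$
where the last sum is over the rounds begun.

The bad terms satisfy $\sum_{\rm bad}S_i(1+|g_i|)\le CW_t(G)$. A good term $i$ is accepted before any bad proposal with probability
$$\frac{S_ig_i}{\sum_{\rm good}S_jg_j+2\sum_{\rm bad}S_j}.$$
By (7), the denominator is $1+O(W_t(G))$. Leaving aborts aside, we can therefore couple round $t$ with the real experiment so that a bad proposal or a disagreement has conditional probability at most $CW_t(G)$. Summing over rounds, such a failure has probability at most
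$$C/k+\Pr(W(G)>1/k).$$

Under the null and given the past, $u_i(\tilde G-\hat G_t)$ is a centered Gaussian. Its second moment $v_i$ is at most $1/\beta'$ times the trace of the form $|u_i|^2$, so $v_i\le2/(\beta'M)$. The corresponding term of $W_t$ has expectation at most $CS_iv_ie^{-c/v_i}$. For large $C_1$, it follows that
$$\mathbb E_0W(\tilde G)\le(C/\beta')\,c_1k^2e^{-c\beta'M}\le k^{-2}.$$

The number $W(\tilde G)$ is determined by the record. Hence $\Pr(W(\tilde G)>1/k)\le\delta+1/k$ under both hypotheses. The noise $G'$ is symmetric and independent of $G$ and of the function $W$. Convexity then gives $\Pr(W(G)>1/k)\le2\delta+2/k$.

It remains to bound aborts. Under the null, Doob's inequality shows that some $\hat G_t$ is irregular with probability at most $\mathbb E_0\|G\|/(L\sqrt k)\le3/L$. By (9) and the bound on bad proposals, the reserve runs out with probability $O(\delta)+o(1)$. An abort is visible in the record, so its probability under the alternative is larger by at most $\delta$.

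The two real outcome laws are therefore within $O(\delta)+6/L+o(1)$, which is less than $1/10$. ∎

## Appendix F: Proofs of the lower bounds

We may condition on the protocol's private randomness, purify its inputs, and refine its measurements to rank one. An experiment with input $\psi$ and effects $\phi_y\phi_y^\dagger$ is then described by the matrices $X_y=\operatorname{tr}_R\psi\phi_y^\dagger$. If $\rho$ is the input marginal,
$$\Pr(y)=q(X_y),\qquad\sum_y|\operatorname{tr}AX_y|^2=\operatorname{tr}(A^\dagger A\rho)\quad\text{for all }A. \tag{10}$$
For continuous outcomes, sums are read as integrals.

### 1. The term $d$

This is the testing bound of [7]. We include a proof that respects the promise $D\le p$.

Let $U_j=I+(e^{i\vartheta}-1)|j\rangle\langle j|$ with $\sin(\vartheta/2)=3\varepsilon\le p$. Its channel has $D=3\varepsilon$. By (10), the outcome laws in round $t$ satisfy
$$h_t:=\sum_y\big(\sqrt{\Pr\nolimits_{\rm id}(y)}-\sqrt{\Pr\nolimits_{U_j}(y)}\big)^2\le36\varepsilon^2\langle j|\rho_t|j\rangle .$$
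For some $j$, therefore, $\mathbb E_{\rm id}\sum_th_t\le36n\varepsilon^2/d$.

Let $r_t$ be the square root of the likelihood ratio in round $t$. Under the identity channel and given the past, $\mathbb E(r_t-1)=-h_t/2$ and $\mathbb E(r_t-1)^2\le h_t$.

If $n\varepsilon^2/d$ is small, both $\sum_t(r_t-1)$ and $\sum_t(r_t-1)^2$ are small with high probability. Then $\prod_tr_t^2$ is close to one with high probability, so the two laws are close in total variation. This proves $N_{\rm ad}\ge cd/\varepsilon^2$. ∎

### 2. Common ingredients

The preceding bound implies all the others when $d$ is bounded, so assume $d$ is large. Write $B=G/\sqrt k$. The following facts hold with probability $1-o(1)$.

- Under the null, $\|B\|\le3$.
- Under the alternative, for every phase $\omega$ there is a unit $\psi$ with $\operatorname{Re}(\omega\,\psi^\dagger B\psi)\ge\theta/3$. It can be taken orthogonal to any one vector fixed in advance.

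For the second fact, take an equal superposition of the nearly orthogonal vectors $a$ and $b/\|b\|$ with a suitable relative phase, and project out the fixed vector.

In each family below, these facts separate the values of $D$ under the two hypotheses by more than $2\gamma$. An estimator with error $\gamma$ would then force total variation at least $1/3-o(1)$. By Proposition 2, its experiments must have a large total cost.

We also use *dilution*. The channel $(1-p)\,\mathrm{id}+p\Lambda_G$ has diamond distance $pD(\Lambda_G)\le p$. Its costs are $pV$, because the identity part only adds terms with $u_i=0$ to (7). When we dilute, we take $\gamma=\varepsilon/p$.

### 3. The term $d^2p$ for adaptive experiments

Let $k=d$, $\nu=8M\gamma^2$ and $K=I/2+\gamma B$. Define
$$\Lambda_G(\rho)=K\rho K^\dagger+\nu\operatorname{tr}(\rho)\frac Id+\operatorname{tr}\big[((1-\nu)I-K^\dagger K)\rho\big]\,|0\rangle\langle0| . \tag{11}$$
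For $\gamma\le c/\sqrt{\log d}$ and regular $G$, we have $\nu\le0.1$ and $\|K\|\le0.6$, so this is a channel. With $w=X|0\rangle$,
$$q(X)=\Big(|\operatorname{tr}KX|^2+\frac\nu d\|X\|_2^2\Big)+\sum_{j=1}^d\Big(\frac{1-\nu}d\|w\|^2-|e_j^\dagger Kw|^2\Big) \tag{12}$$
for any orthonormal basis $(e_j)$.

*Cost.* Let $\hat K$ be the value of $K$ at the center. For each $X=X_y$, choose the basis so that $|e_j^\dagger\hat Kw|^2=\|\hat Kw\|^2/d$ for all $j$.

Each bracket in (12) is a constant plus or minus $|\operatorname{tr}KX_i|^2$, where $X_i=X_y$ or $X_i=we_j^\dagger$. Its value $S_i$ at the center is at least $|\operatorname{tr}\hat KX_i|^2$ and at least $\nu\|X_i\|_2^2/d$. Omitting zero terms, we obtain (7) and (8) with
$$u_i(A)=\frac{\gamma\operatorname{tr}AX_i}{\sqrt{dS_i}},\qquad V(A)=\frac{2\gamma^2}d\operatorname{tr}(A^\dagger A\rho).$$
The formula for $V$ follows from (10). This cost is one-sided and has $\operatorname{Tr}V=4\gamma^2$.

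*Separation.* Under the null, every $X$ in the trace-norm ball satisfies
$$f(X)\le|\operatorname{tr}X|^2-|\operatorname{tr}KX|^2\le3/4+3\gamma.$$
Under the alternative, choose $\psi\perp|0\rangle$ with $\operatorname{Re}\psi^\dagger B\psi\le-\theta/3$. Then
$$f(\psi\psi^\dagger)\ge3/4+\gamma\theta/3-L^2\gamma^2-\nu/d>3/4+5\gamma.$$

After dilution, Proposition 2 forces $4np\gamma^2>c_1d^2$, that is, $n\ge cd^2p/\varepsilon^2$. This completes the proof of Theorem 1. ∎

### 4. The term $d^2$ for fixed settings

Let $\gamma=\varepsilon\le c\min\{p,1/\log d\}$ and $H=B+B^\dagger$. Use (11) with $k=d$, $\nu=8M\gamma^2$ and $K=\sqrt{1-2\nu}\,I+i\gamma H$. For large $d$ and regular $G$,
$$(1-\nu)I-K^\dagger K=\nu I-\gamma^2H^2\ge\nu I/2.$$

*Cost.* Write the last $d$ brackets of (12) as $\nu\|w\|^2/d-\gamma^2|e_j^\dagger Hw|^2$, and choose the basis to make all $|e_j^\dagger\hat Hw|$ equal. Every term then has $S_i\ge\nu\|X_i\|_2^2/(2d)$. As before, (7) and (8) hold, now with
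$$u_i(A)=\frac{\gamma\operatorname{tr}[(A+A^\dagger)X_i]}{\sqrt{dS_i}},\qquad V(A)=\frac{2\gamma^2}d\operatorname{tr}[(A+A^\dagger)^2\rho].$$
These costs are fixed in advance and have $\operatorname{Tr}V\le16\gamma^2$.

*Separation.* On the trace-norm ball,
$$f(X)=2\gamma\operatorname{Im}\big(\overline{\operatorname{tr}X}\operatorname{tr}HX\big)+O(\nu).$$
For small $c$, the remainder is at most $\gamma$. Thus $D\le(4L+1)\gamma\le p$ for regular $G$, and $D\le13\gamma$ under the null.

Under the alternative, $H$ has an eigenvalue at least $2\theta/3$ and one at most $-2\theta/3$. Let $P_\pm$ project onto corresponding eigenvectors. The choice $X=(e^{i\pi/4}P_++e^{-i\pi/4}P_-)/2$ gives $D\ge(2\theta/3-1)\gamma$.

Proposition 2 now forces $n\ge cd^2/\varepsilon^2$. ∎

### 5. The term $d^3p$ for fixed settings

Let $k=\lfloor(d-1)/2\rfloor$. Take projectors $P,P'$ of rank $k$, orthogonal to each other and to $|0\rangle$. Let $B$ act on the range of $P'$. Draw a Haar-random unit vector $v$ in the range of $P$, and put $E=vv^\dagger/2$. In this family $B$ is visible only through interference with $v$, which fixed settings cannot anticipate.

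Let $\gamma\le c/d$, $\mu=4L^2\gamma^2k$ and $R=3I/4-P/2-\mu kP'\ge0$. Define
$$\begin{aligned}\Lambda_G(\rho)={}&(I/2-E)\rho(I/2-E)+E\rho E+\tfrac14P\rho P+\tfrac1{4k}\operatorname{tr}(P\rho)P\\&+\gamma(E\rho B^\dagger+B\rho E)+\mu\operatorname{tr}(P'\rho)P'+\operatorname{tr}(R\rho)|0\rangle\langle0| .\end{aligned}$$
This map preserves trace, because $EB=0$.

Write $x=v^\dagger Xv$, $X'=P'XP'$ and $w=X|0\rangle$. Then $q(X)=q_0(X)+\gamma\operatorname{Re}(\bar x\operatorname{tr}BX)$, where
$$q_0(X)=q_*(X)+\mu\|X'\|_2^2+w^\dagger Rw,$$
$$q_*(X)=\tfrac14\big(|\operatorname{tr}X-x|^2+|x|^2+|\operatorname{tr}PX|^2+\|PXP\|_2^2/k\big).$$
We have $q_0(X)\ge\sqrt\mu\,|x|\,\|X'\|_2$, and $\|B\|_2\le L\sqrt k$ for regular $G$. Hence $q\ge q_0/2\ge0$, so the map is completely positive.

*Cost.* Use one term per outcome. Let $S_y\ge q_0(X_y)/2$ be its probability at the center, and set $\alpha_y=1$, $\sigma_y=0$ and
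$$u_y(A)=\frac{\gamma\operatorname{Re}(\bar x_y\operatorname{tr}AX_y)}{2\sqrt k\,S_y}.$$
Then $|u_y(A)|^2\le\gamma^2\|A\|_2^2/(k\mu)\le\|A\|_2^2/M$, and we may take
$$V(A)=\frac{\gamma^2}{2k}\sum_y\frac{|x_y|^2}{q_0(X_y)}|\operatorname{tr}AX_y|^2,\qquad\operatorname{Tr}V=\frac{\gamma^2}k\sum_y\frac{|x_y|^2}{q_0(X_y)}\|X_y'\|_2^2 .$$

The settings do not depend on $v$, and
$$\mathbb E_v|x|^2=\frac{|\operatorname{tr}PX|^2+\|PXP\|_2^2}{k(k+1)}.$$
The last two terms of $q_*$ also do not depend on $v$. Keeping only these terms in the denominator gives $\mathbb E_v[|x|^2/q_0(X)]\le4/k$. By (10), $\sum_y\|X_y'\|_2^2\le k$. Therefore
$$\mathbb E_v\operatorname{Tr}V\le4\gamma^2/k. \tag{13}$$

*Separation.* Let $D_*$ be the maximum of $f_*(X)=|\operatorname{tr}X|^2-q_*(X)$ on the trace-norm ball. By symmetry, $D_*$ does not depend on $v$. Under the null, $D\le D_*+3\gamma$.

The function $f_*$ depends only on $PXP$ and $t=\operatorname{tr}((I-P)X)$. Given a maximizer $X$, the matrix $PXP+t\psi\psi^\dagger$ is thus also a maximizer, for every unit $\psi$ in the range of $P'$.

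The choice $vv^\dagger/3+2\psi\psi^\dagger/3$ shows that $D_*\ge0.8$. If $|x|<1/20$, the first term of $q_*$ gives $f_*\le0.775$. If $|t|<1/20$, the third term gives the same bound. Every maximizer therefore has $|xt|\ge1/400$.

Under the alternative, choose $\psi$ with $-\operatorname{Re}(\bar xt\,\psi^\dagger B\psi)\ge|xt|\theta/3$. Since $\mu\le\gamma$, this gives
$$D\ge D_*+\gamma\theta/1200-\mu>D_*+5\gamma .$$

Now dilute, with $\gamma=\varepsilon/p$, and suppose $n\le ck^3/(p\gamma^2)$. By (13) and Markov's inequality, Proposition 2 applies with probability at least $0.99$ over $v$. The outcome laws are then within $0.11$ in total variation, which contradicts the separation. Hence $N_{\rm fix}\ge cd^3p/\varepsilon^2$. Together with Section F.4, this completes the proof of Theorem 2. ∎
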